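\documentclass[12pt]{amsart}

\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\ze}{\mathbb{Z}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\bW}{\overleftarrow{W}}


\title[The Environment Seen by the Particle in Weak Disorder]{A short proof of the convergence of the Environment Seen by the Particle for Directed Polymers in Weak Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Moreno proved that the law of the environment seen by a directed polymer converges in total variation, for i.i.d.\ gaussian or bounded environments in the $L^2$ region. We give a short, self-contained proof. It applies throughout the weak disorder region, to any i.i.d.\ environment for which the weights $e^{\beta\eta}$ are integrable.

The main step is to replace the partition function that normalizes the polymer measure by that of the first $k$ steps. The density then becomes a weighted sum of bounded variables with a finite range of dependence, and a variance bound finishes the proof. No local limit theorem, central limit theorem or lower tail estimate is used.
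\end{abstract}

\maketitle

\section{Introduction}

Fix $d\geq 3$ and $\beta>0$. The environment is a family $\eta=\{\eta(t,x):\, t\in\ze,\, x\in\ze^d\}$ of i.i.d.\ real random variables with joint law $Q$. We write $Q[X]$ for expectation, $\|X\|_1=Q[|X|]$, and $\theta_{t,x}\eta=\eta(t+\cdot,x+\cdot)$. We assume throughout that
\[
\lambda(\beta):=\log Q[e^{\beta\eta(0,0)}]<\infty ,
\]
so that the weights $\xi(t,x)=e^{\beta\eta(t,x)-\lambda(\beta)}$ are positive and have mean one.

Let $P^x$ be the law of the simple random walk $\omega$ on $\ze^d$ started at $x$. For integers $s\leq t$, the normalized partition functions with fixed and free endpoint are
\[
K_{s,t}(x,y)=P^x\Big[\prod_{j=1}^{t-s}\xi(s+j,\omega_j)\,{\bf 1}_{\omega_{t-s}=y}\Big],
\qquad
W_{s,t}(x)=\sum_y K_{s,t}(x,y).
\]
They depend only on the environment at times in $(s,t]$. The polymer measure $\mu^x_{s,t}$ has density $W_{s,t}(x)^{-1}\prod_{j=1}^{t-s}\xi(s+j,\omega_j)$ with respect to $P^x$. For $s\leq t\leq u$, the Markov property gives
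\begin{align}
K_{s,u}(x,z)&=\sum_y K_{s,t}(x,y)\,K_{t,u}(y,z), \label{CK}\\
\mu^x_{s,u}(\omega_{t-s}=y)&=\frac{K_{s,t}(x,y)\,W_{t,u}(y)}{W_{s,u}(x)}. \label{marginal}
\end{align}
Here and below, sums over $\ze^d$ have finitely many nonzero terms.

As observed by Bolthausen \cite{B}, $W_N:=W_{0,N}(0)$ is a positive martingale of mean one for the filtration $\mathcal{H}_N=\sigma(\eta(t,x):t\leq N)$. Let $W_\infty$ be its almost sure limit, and define $W_{t,\infty}(y)$ likewise. \emph{Weak disorder} means that $W_\infty>0$ almost surely.

We recall two standard facts, with their proofs from \cite[Section 2 and Proposition 3.1]{CY}. Both come from the identity
\[
W_\infty=\sum_y K_{0,N}(0,y)\,W_{N,\infty}(y),
\]
which follows from (\ref{CK}). First, since the weights are positive, the event $\{W_\infty>0\}$ depends only on the environment after time $N$, for every $N$. Its probability is therefore $0$ or $1$. Second, $Q[W_\infty|\mathcal{H}_N]=W_N\,Q[W_\infty]$, so $(W_N)$ is uniformly integrable whenever $Q[W_\infty]>0$. Hence, in weak disorder,
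\begin{equation}\label{UI}
\|W_N-W_\infty\|_1\to 0 \qquad\text{and}\qquad Q[W_\infty|\mathcal{H}_N]=W_N .
\end{equation}

The \emph{$L^2$ region} \cite{IS,B} is defined by the condition
\[
\gamma:=\lambda(2\beta)-2\lambda(\beta)<\log(1/\pi_d),
\]
where $\pi_d$ is the probability that two independent walks from the origin meet again. If $L_N$ counts their meetings at times $1,\dots,N$, then $Q[W_N^2]=P^{\otimes 2}[e^{\gamma L_N}]$ and $P^{\otimes 2}(L_\infty\geq j)=\pi_d^j$. In this region $(W_N)$ is thus bounded in $L^2$, so $Q[W_\infty]=1$ and weak disorder holds.

\medskip

We now turn to the environment seen by the particle. Sample $\eta$ from $Q$, then $\omega$ from $\mu^0_{0,N+M}$, and let $Q_{N,M}$ be the law of $\theta_{N,\omega_N}\eta$. The shifts preserve $Q$, and
\begin{equation}\label{shift}
\mu^x_{-N,M}(\omega_N=0)=\mu^0_{0,N+M}(\omega_N=-x)\circ\theta_{-N,x}.
\end{equation}
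So, for bounded measurable $f$,
\begin{align*}
Q_{N,M}[f]&=\sum_x Q\big[\mu^0_{0,N+M}(\omega_N=-x)\, f\circ\theta_{N,-x}\big]\\
&=\sum_x Q\big[\mu^x_{-N,M}(\omega_N=0)\, f\big],
\end{align*}
which is the formula of \cite{M} for the density:
\begin{equation}\label{density}
q_{N,M}:=\frac{dQ_{N,M}}{dQ}=\sum_x\mu^x_{-N,M}(\omega_N=0).
\end{equation}
The case $M=0$ describes the view from the endpoint, and we write $Q_N=Q_{N,0}$ and $q_N=q_{N,0}$. For $N\leq\infty$, let $\bW_N$ be $W_N$ evaluated in the time-reversed environment $(t,x)\mapsto\eta(-t,x)$.

\begin{theorem}\label{endpoint}
Assume $\lambda(\beta)<\infty$ and weak disorder, as is the case in the $L^2$ region. Then
\[
q_N\longrightarrow V_\infty:=\bW_\infty\, e^{\beta\eta(0,0)-\lambda(\beta)}
\quad\text{in } L^1(Q), \text{ as } N\to\infty .
\]
Equivalently, $Q_N$ converges in total variation to the probability measure $V_\infty\, dQ$.
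\end{theorem}

Weak disorder is also necessary for this statement: otherwise $V_\infty=0$ almost surely, while $\|q_N\|_1=1$.

The second theorem concerns intermediate times. We allow $M=\infty$ by using the infinite horizon polymer measure $\mu^x_{s,\infty}$, defined in weak disorder by Comets and Yoshida \cite{CY}. This Markov chain starts from $x$ at time $s$, and moves from $y$ at time $t$ to $z$ with probability
\[
K_{t,t+1}(y,z)\,W_{t+1,\infty}(z)/W_{t,\infty}(y).
\]
The ratios telescope along a path, so (\ref{marginal}) holds for $u=\infty$. Formulas (\ref{shift}) and (\ref{density}) are unchanged.

\begin{theorem}\label{intermediate}
Assume $\lambda(\beta)<\infty$ and weak disorder. Then
\begin{equation}\label{uniform}
\lim_{N\to\infty}\ \sup_{0\leq M\leq\infty}\|q_{N,M}-V_\infty W_M\|_1=0 .
\end{equation}
In particular,
\[
q_{N,M}\longrightarrow \bW_\infty\, e^{\beta\eta(0,0)-\lambda(\beta)}\,W_\infty
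\quad\text{in } L^1(Q), \text{ as } N,M\to\infty ,
\]
and $q_{N,\infty}$ has the same limit as $N\to\infty$.
\end{theorem}

For gaussian or bounded environments in the $L^2$ region, these limits are due to Moreno \cite[Theorems 2 and 3]{M}, who also points out the case $M=\infty$. Bolthausen and Sznitman \cite{BS} had obtained a related result for random walks in random environment. The proof in \cite{M} has three inputs: the central limit theorem for the polymer, the local limit theorem of Sinai and Vargas \cite{S,V}, and a lower tail bound for $\log W_N$. The last comes from \cite{CH} in the gaussian case, and is derived in \cite{M} from Talagrand's convex distance inequality in the bounded case. We neither use nor reprove any of the three.

The local limit theorem has since been extended beyond the $L^2$ region by Junk \cite{J}. Junk and Lacoin \cite{JL} gave a simpler proof that covers all of weak disorder, for environments with all exponential moments. Their result is much finer than ours, and offers another natural route to the theorems above for such environments. That route still passes through the invariance principle and $L^p$ estimates for point-to-point partition functions. Our purpose is to show that the positivity of $W_\infty$ and (\ref{UI}) are enough.

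The argument starts from an observation in \cite{M}: deleting the denominators in $q_N$ leaves a martingale which converges to $V_\infty$. We shorten the denominators to a fixed number $k$ of steps instead. Short and long partition functions are also compared in \cite{M}, through a ratio $W_k/W_N$ that is controlled by negative moments. Our error is given by the inverse ratio $W_N/W_k$, which has mean one and needs no moment estimate. It then remains to show that a linear evolution forgets a stationary initial condition of mean one, a classical theme for interacting particle systems \cite{LS}. For this we use the following inequality.

\begin{proposition}\label{deloc}
Assume $\lambda(\beta)<\infty$, and let $\kappa=\|\xi(0,0)-1\|_1$. For every $n\geq 1$,
\[
\kappa\; Q\Big[\max_y K_{-n,0}(y,0)\Big]\leq \|W_n-W_{n-1}\|_1 .
\]
\end{proposition}

This is an elementary form of the delocalization of the endpoint in weak disorder. Sharper forms, under stronger moment assumptions, are due to Carmona and Hu \cite{CH} and to Comets, Shiga and Yoshida \cite{CSY}. Bounding errors by $L^1$ increments of $(W_n)$ is also the idea behind Lacoin's short proof of diffusivity \cite{L}.

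Section 2 derives both theorems from Proposition \ref{deloc}, which is proved in Section 3.

\section{Proof of Theorems \ref{endpoint} and \ref{intermediate}}

It suffices to prove (\ref{uniform}). Indeed, Theorem \ref{endpoint} is the case $M=0$, and the rest of Theorem \ref{intermediate} follows because, by independence, $\|V_\infty(W_M-W_\infty)\|_1=\|W_M-W_\infty\|_1\to0$. If $\kappa=0$, then $\xi\equiv1$ and $q_{N,M}=V_\infty W_M=1$, so we assume $\kappa>0$.

For $n\geq1$, put $a_n(y)=K_{-n,0}(y,0)$. Reading paths backwards, we get
\begin{equation}\label{V}
V_n:=\sum_y a_n(y)=\xi(0,0)\,\bW_{n-1}.
\end{equation}
The sequence $(\bW_n)$ has the law of $(W_n)$ and is independent of $\xi(0,0)$. Hence $Q[V_n]=1$ and $\|V_n-V_\infty\|_1=\|W_{n-1}-W_\infty\|_1$.

Fix $k\geq1$, let $N=n+k$ with $n\geq 1$, and define
\[
\tilde q=\sum_x\frac{K_{-N,0}(x,0)}{W_{-N,-n}(x)} .
\]
This is $q_N$ with each denominator cut after its first $k$ steps.

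\medskip

\noindent\textsc{Step 1: $q_{N,M}$ is close to $\tilde q\,W_M$.} By (\ref{marginal}) and (\ref{density}),
\[
\tilde q\,W_M-q_{N,M}=\sum_x\mu^x_{-N,M}(\omega_N=0)
\left(\frac{W_{-N,M}(x)}{W_{-N,-n}(x)}-1\right).
\]
The ratio on the right is $(W_{N+M}/W_k)\circ\theta_{-N,x}$. Undoing this shift in each term with (\ref{shift}), we obtain
\begin{align*}
\|\tilde q\,W_M-q_{N,M}\|_1
&\leq\sum_x Q\left[\mu^0_{0,N+M}(\omega_N=-x)\left|\frac{W_{N+M}}{W_k}-1\right|\right]\\
&=\left\|\frac{W_{N+M}}{W_k}-1\right\|_1 .
\end{align*}
The ratio $W_{N+M}/W_k$ has mean one, by the martingale property, or by (\ref{UI}) if $M=\infty$. The last norm therefore equals $2Q[(1-W_{N+M}/W_k)^+]$, and so
\begin{equation}\label{step1}
\|\tilde q\,W_M-q_{N,M}\|_1\leq\varepsilon_k:=2\,Q\left[1-\inf_{j\geq k}\frac{W_j}{W_k}\right].
\end{equation}
The infimum lies in $[0,1]$, and it tends to $1$ almost surely as $k\to\infty$ because $0<W_\infty<\infty$. By bounded convergence, $\varepsilon_k\to0$.

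\medskip

\noindent\textsc{Step 2: $\tilde q$ is close to $V_n$.} Applying (\ref{CK}) at time $-n$ gives
\[
\tilde q=\sum_y\rho(y)\,a_n(y),\qquad
\rho(y):=\sum_x\frac{K_{-N,-n}(x,y)}{W_{-N,-n}(x)}=q_k\circ\theta_{-n,y}.
\]
Let $C_k=(8k+1)^d$. The field $\rho$ has three properties.
\begin{itemize}
\item $Q[\rho(y)]=1$, since $q_k$ is a probability density.
\item $0\leq\rho(y)\leq C_k$, since each term is at most $1$ and vanishes unless $|x-y|_\infty\leq k$.
\item $\rho(y)$ depends only on the $\eta(t,z)$ with $-N<t\leq-n$ and $|z-y|_\infty\leq 2k$.
\end{itemize}
Thus the covariance of $\rho(y)$ and $\rho(y')$ is at most $Q[\rho(y)\rho(y')]\leq C_k$. For given $y$, it vanishes except at the $C_k$ sites with $|y'-y|_\infty\leq4k$. So, for any deterministic, finitely supported $a:\ze^d\to[0,\infty)$,
\[
Q\Big[\Big(\sum_y(\rho(y)-1)\,a(y)\Big)^2\Big]\leq C_k^2\,\Big(\max_y a(y)\Big)\sum_y a(y).
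\]
The field $a_n$ depends only on times in $(-n,0]$, so it is independent of $\rho$. We apply the Cauchy--Schwarz inequality twice, first conditionally on $a_n$, and use $Q[V_n]=1$:
\begin{equation}\label{step2}
\|\tilde q-V_n\|_1\leq C_k\,Q\Big[\big(V_n\max_y a_n(y)\big)^{1/2}\Big]
\leq C_k\,Q\Big[\max_y a_n(y)\Big]^{1/2}.
\end{equation}

\medskip

\noindent\textsc{Conclusion.} The variable $W_M$ has mean one and depends only on positive times, so it is independent of $(\tilde q,V_\infty)$. Therefore
\[
\|\tilde q\,W_M-V_\infty W_M\|_1=\|\tilde q-V_\infty\|_1\leq\|\tilde q-V_n\|_1+\|V_n-V_\infty\|_1 .
\]
Together with (\ref{step1}), (\ref{step2}) and Proposition \ref{deloc}, this gives, for all $0\leq M\leq\infty$,
\[
\|q_{N,M}-V_\infty W_M\|_1\leq\varepsilon_k
+\frac{C_k}{\sqrt\kappa}\,\|W_n-W_{n-1}\|_1^{1/2}+\|W_{n-1}-W_\infty\|_1 .
\]
The right side does not depend on $M$. As $N\to\infty$ with $k$ fixed, its last two terms tend to zero by (\ref{UI}). Letting $k\to\infty$ then proves (\ref{uniform}). \qed

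\section{The delocalization inequality}

\noindent\textsc{Proof of Proposition \ref{deloc}.} Since $\sum_xK_{-n-1,-n}(x,y)=\xi(-n,y)$, formula (\ref{CK}) gives
\[
V_{n+1}-V_n=\sum_y(\xi(-n,y)-1)\,a_n(y).
\]
The variables $\xi(-n,y)-1$ are independent and centered. Let $a\geq0$ be deterministic and finitely supported, and let $z$ be a point where it is largest. Jensen's inequality, applied conditionally on $\xi(-n,z)$, yields
\[
\Big\|\sum_y(\xi(-n,y)-1)\,a(y)\Big\|_1\geq\|(\xi(-n,z)-1)\,a(z)\|_1=\kappa\max_y a(y).
\]
As $a_n$ is independent of $\xi(-n,\cdot)$, we may take $a=a_n$ and integrate. This gives
\[
\kappa\,Q\Big[\max_y a_n(y)\Big]\leq\|V_{n+1}-V_n\|_1=\|W_n-W_{n-1}\|_1 ,
\]
where the equality follows from (\ref{V}). \qed

\end{document}
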